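# Markov Games Solvable by Iterated Mixed Dominance Are as Hard to Solve as Unambiguous SAT

Claude

*Autonomous unpublished manuscript*

## Abstract

Some independent reinforcement learners converge in dominance solvable normal form games. It has been suggested that this carries over to Markov games, with deterministic stationary policies as the strategies. We prove a lower bound that applies to every algorithm. We use the textbook notion of dominance, in which a policy may be dominated by a lottery over policies. For every fixed rational discount factor in $(0,1)$, finding the solution of a two-agent, fully observed Markov game that is promised to be dominance solvable is polynomial-time equivalent to finding the satisfying assignment of a uniquely satisfiable formula. Unless NP = RP, no polynomial-time learner finds this solution, even if it is centralized and knows the game exactly. The hard games have at most 13 actions per agent in each state, and their numbers are given in binary. Recognizing solvable games is PSPACE-hard. In contrast, the solution is found in polynomial time when no state can be revisited. The complexity remains open when only single deterministic policies may dominate.

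## 1 Introduction

When several agents learn in one environment, each faces a moving target, and convergence guarantees usually require an assumption on the game. Dominance solvability is among the strongest such assumptions: repeatedly deleting strictly dominated strategies leaves a single profile. The paper *Multiagent Reinforcement Learning in Games with an Iterated Dominance Solution*, cited below as IDS, gives convergence results in such normal form games for two-action REINFORCE and for an importance weighted Monte Carlo method. It recommends that mechanisms for learning agents be made dominance solvable. Its Appendix 6.3 extends the concept to Markov games by treating each deterministic stationary policy as a strategy, and suggests that learners follow the elimination sequence there too. Its conclusion asks about other algorithms and about the time needed to converge.

In normal form games, slow convergence can be blamed on the algorithm. Dual averaging may take exponential time (Wu et al., 2022), but the solution is computable in polynomial time (Conitzer & Sandholm, 2005). Fully observed Markov games might seem no harder. Best responses are computable in polynomial time, and approximating a stationary equilibrium is in PPAD (Deng et al., 2023), so it is not expected to be NP-hard.

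**Our contribution:** We show that finding the iterated dominance solution of a two-agent, fully observed Markov game is equivalent to unambiguous SAT, and hence NP-hard under randomized reductions (Theorem 3.5). This holds for every fixed rational discount factor in $(0,1)$, under the promise that the game is solvable. Checking the promise is PSPACE-hard (Theorem 4.2). The search problem is hard only because states can be revisited: without revisits, backward induction solves it (Proposition 2.1).

Two restrictions apply. First, we allow a lottery to dominate, as do Osborne & Rubinstein (1994) and Wu et al. (2022). IDS allows only a single strategy to dominate. For that narrower notion we show only that exact policy gradient can stay at a different equilibrium (Example 2.2). Second, our games have exponentially small dominance margins, so we do not exclude running times polynomial in the inverse margin.

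### 1.1 Preliminaries

A **Markov game** has agents $i\in\{1,2\}$, finitely many fully observed states, a start state $o$, and a discount factor $\gamma\in(0,1)$. We write $-i$ for the opponent of $i$. In each state the agents act simultaneously. Their joint action determines their rewards and the distribution of the next state. Action sets may depend on the state, and all numbers are rationals given in binary. Play may end in an absorbing terminal state with no choices.

A **policy** is deterministic and stationary unless we say otherwise. Agent $i$'s payoff $V_i(x,y)$ is its expected discounted reward from $o$ when it uses $x$ and its opponent uses $y$. A policy is **dominated** if some lottery over policies, drawn once before play, has a strictly higher expected payoff against every remaining opponent policy. The game is **solvable** if repeatedly removing dominated policies leaves one profile, the **solution**.

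We use three standard facts about finite games (see Osborne & Rubinstein, 1994, Chapter 4).

- **(F1)** The outcome does not depend on the order of removal. A dominating lottery may use removed policies, since each can be replaced by the lottery that removed it.
- **(F2)** No policy in the support of a Nash equilibrium in lotteries is removed.
- **(F3)** A best response to a policy that survives $r$ rounds of removal survives $r+1$ rounds. Thus, in a solvable game, alternating best responses eventually stay at the solution, which is the only deterministic equilibrium.

**Unambiguous SAT** is the problem of finding the satisfying assignment of a CNF formula that has exactly one. Valiant & Vazirani (1986) give a randomized polynomial-time map that sends unsatisfiable formulas to unsatisfiable ones, and sends satisfiable formulas to uniquely satisfiable ones with inverse-polynomial probability.

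## 2 Dominance-Solvable Markov Games

### 2.1 The Role of Repeated Visits

**Proposition 2.1.** *If a solvable two-agent Markov game has an acyclic transition graph on its nonterminal states, its solution can be found in polynomial time.*

*Proof.* Process the states backwards.ose any Nash equilibrium of each stage game, using the continuation values already computed. This gives an equilibrium in randomized stationary policies. No state repeats, so drawing all actions in advance turns these policies into equivalent lotteries. By (F2), the profile is the solution.

The choices were arbitrary, so each stage game has a unique equilibrium, and it is pure. We find it by inspection. The continuation values are those of a deterministic profile, so they have polynomial length. □

When states repeat, randomizing at each visit differs from randomizing once, and the argument fails.

**Example 2.2.** Consider a symmetric game with one nonterminal state and actions $a,b$. The profile $(b,b)$ repeats the state, and all others end play. With $R=4/\gamma$, the rewards are
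$$r(a,a)=R,\qquad r(a,b)=0,\qquad r(b,a)=R-1,\qquad r(b,b)=-1.$$
Since $R>R-1$ and $0>-1/(1-\gamma)$, policy $a$ is strictly dominant in the sense of IDS. Against an opponent who randomizes uniformly at every visit, $a$ earns $R/2$. Playing $b$ once and then $a$ earns
$$\tfrac12(R-1)+\tfrac12(-1+\gamma R/2)=R/2.$$
Uniform play is therefore a stationary equilibrium, and exact policy gradient started from zero logits never moves.

### 2.2 Reading a Policy through Rare Transitions

An agent can be paid according to its opponent's action at another state: we move to that state with a tiny probability and attach a huge reward to the action. The huge reward is also paid on ordinary visits to the state. The following formalism records both effects.

A **diagram** has states, action sets, and a root $o$. Agent $i$'s root action determines a bit $\sigma_i$. Each state $s$ and joint action $a$ carry the following rational numbers:

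- **Edge weights** $w(s,a,s')\ge0$. The positive edges, over all $a$, form an acyclic graph, and none enters $o$.
- **Ordinary rewards** $r_i(s,a)$ and **signal rewards** $g_i(s,a)$.
- **Probe coefficients** $k(s,a,s')$.

A **cell** of agent $i$ is a non-root state with no outgoing edges, at which only $i$ has a choice and $g_i=0$. A coefficient $k(s,a,s')$ may be negative only if $s'$ is a cell or the root.

Fix a policy profile and suppress the actions. Define
$$G_i(s)=g_i(s)+\sum_{s'}w(s,s')G_i(s'),$$
$$U_i(s)=r_i(s)+k(s,o)\,\sigma_{-i}+\sum_{s'\ne o}k(s,s')G_i(s')+\sum_{s'}w(s,s')U_i(s').$$
For $\eta\in(0,1]$, the payoff in the diagram is
$$u_i=G_i(o)/\eta+U_i(o).$$

**Lemma 2.3.** *Fix a rational $\gamma\in(0,1)$. Given a diagram and a rational $\delta>0$, we can compute in polynomial time an $\eta\in(0,1]$ and a Markov game with discount $\gamma$ and the same policies, such that*
$$|V_i(x,y)-b_i(y)-u_i(x,y)|\le\delta$$
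*for all $i,x,y$, where $b_i$ depends only on the opponent's policy.*

*Proof.* Number the $N$ states $0,\dots,N-1$ in topological order, with the root first. Choose $\theta\in(0,1]$ so that $\theta\sum_{s'}w(s,a,s')\le\gamma/2$ for all $s,a$. For $s'\neq o$, multiply $w(s,a,s')$ and $k(s,a,s')$ by $\theta^{s'-s}$. Multiply $r_i(s,a)$, $g_i(s,a)$ and $k(s,a,o)$ by $\theta^{-s}$. This multiplies $G_i(s)$ and $U_i(s)$ by $\theta^{-s}$ and preserves $u_i$. We may therefore assume that all row sums of $w$ are at most $\gamma/2$.

Let $e(s,a)=1-\sum_{s'}w(s,a,s')\ge1/2$. Let $C\ge1$ be at least twice the absolute value of every reward and coefficient. For $s'\ne o$, put
$$W(s,a,s')=w(s,a,s')+\eta\big(k(s,a,s')+Ce(s,a)\mathbb 1\{s'\text{ is a cell}\}\big)+\eta^2\mathbb 1\{s=o\}.$$
Also put
$$W(s,a,o)=\eta^2\big(k(s,a,o)+Ce(s,a)\big),\qquad R_i=r_i+g_i/\eta+\mathbb 1\{s=o\}\sigma_{-i}/\eta^2.$$
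The entries of $W$ are nonnegative, and its row sums are at most $\gamma$ if $\eta\le\gamma/(10NC)$. The Markov game has rewards $R_i$ and transition probabilities $W/\gamma$. The remaining probability goes to a terminal state with reward zero.

Let $Z_i=C\big(\sigma_{-i}+\sum_{s'\text{ cell}}G_i(s')\big)$. This depends only on the opponent's policy, because $G_i$ vanishes on $i$'s own cells. Consider
$$\tilde V_i(s)=\mathbb 1\{s=o\}\sigma_{-i}/\eta^2+G_i(s)/\eta+U_i(s)+Z_i.$$
In $R_i+W\tilde V_i$, the edges $w$ contribute $(1-e)Z_i$, and the terms containing $Ce$ contribute $eZ_i$ to leading order. The other leading terms reproduce the recursions for $G_i$ and $U_i$. Since $|G_i|=O(C)$ and $|U_i|,|Z_i|=O(NC^2)$, we obtain
$$\|R_i+W\tilde V_i-\tilde V_i\|_\infty=O(\eta N^2C^3).$$
The Bellman operator is a $\gamma$-contraction, so the true values are within $O(\eta N^2C^3/(1-\gamma))$ of $\tilde V_i$. Take $\eta$ small enough, and set $b_i=\sigma_{-i}/\eta^2+Z_i$. All numbers have polynomial length. □

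A positive affine change of all rewards puts them in $[0,1]$. Also, every nonterminal state is reached with positive probability under every profile. We can therefore equalize the action sets of these states by adding copies of an action that give their owner a lower reward. Policies using such copies are dominated at once.

## 3 Hardness of Finding the Iterated Dominance Solution

### 3.1 From Circuits to Boolean Networks

Call a map on a finite set **convergent** if all its orbits reach the same fixed point. Suppose a formula on $n$ variables has a unique satisfying assignment $\xi^*$. Define
$$F(\xi)=\begin{cases}\xi&\text{if $\xi$ satisfies the formula,}\\ \xi+1\bmod 2^n&\text{otherwise.}\end{cases}\tag{1}$$
Then $F$ is convergent, with fixed point $\xi^*$. We first make the update local and add a bit that detects termination.

**Lemma 3.1.** *From a circuit $F:\{0,1\}^n\to\{0,1\}^n$ we can construct in polynomial time a map $f$ on $\{0,1\}^m$, a point $z^0$, and a coordinate called the halting bit. Each output of $f$ depends on at most two inputs. With $z^t=f^t(z^0)$, the following hold.*

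1. *If $F$ is convergent, so is $f$, and its fixed point $z^*$ contains that of $F$ in known coordinates. For some $3\le T<2^m$, the points $z^0,\dots,z^T$ are distinct and $z^T=z^*$. Among them, only $z^T$ has halting bit 1.*
2. *If $F$ has a cycle of length greater than one, so does $f$, with halting bit 0 throughout.*

*Proof.* Write $F$ as a layered circuit of depth $L$ and fan-in two, allowing copy gates. Identify its output layer with its input layer, and update all gates simultaneously. Add one bit that is always updated to 0. Call the resulting map $f_0$. Start it with that bit equal to 1 and all others 0, so that its initial state is not fixed.

The input layer at time $t+L$ is $F$ of the input layer at time $t$. The other layers are eventually delayed functions of the input layer. Thus $f_0$ is convergent if $F$ is, and it has a nontrivial cycle if $F$ does.

Now attach a layered circuit of fan-in two and depth $d\ge2$ that tests whether the state of $f_0$ is fixed. Its gates also update simultaneously, and they start at their values on the initial state of $f_0$. Its output is the halting bit. If $f_0$ first becomes fixed at time $T_0\ge1$, the halting bit first equals 1 at time $T=T_0+d$, and all layers are constant from then on. Along a nontrivial cycle of $f_0$, it is eventually always 0. □

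### 3.2 The Game

A policy will store a state of $f$ and take a test, which it passes by storing the successor of its opponent's state. It may instead decline the test and receive a small payment $\epsilon$. Declining dominates every policy that has no surviving predecessor. This removes all stored states outside the orbit of $z^0$, which is kept alive by a special start action.

The main difficulty is then to remove the policies that decline. We will dominate them by a lottery over the orbit. For this, an orbit policy must not be fined when it meets the wrong orbit policy. We therefore run the test only when the agents spell the same word along a line of states. Once declining is removed, the start action is removed too, and the orbit unravels to its fixed point.

We now define the diagram. Unspecified weights, rewards and coefficients are zero. Let $N$ be its number of states, and set
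$$c=\frac1{2N^2},\qquad M=\frac{2^{m+3}}c,\qquad \epsilon=\frac c{4M^2}.$$

**Root.** Each agent plays the start action $S$, or plays one of $I,0,1,2,E,D$ in either **active** or **passive** form. The chosen symbol is its **label**. The labels $0,1,2$ are **phases**, read modulo 3. Let $\sigma_i=1$ exactly when $i$ plays $S$. The root rewards are:

- A passive agent gets ordinary reward $\epsilon$.
- An active agent facing a passive opponent gets ordinary reward $-2$.
- An agent playing $S$ against a passive opponent gets signal reward $28NM$.

**Lines.** For each phase $\psi$, agent $i$ owns a line $H^i_\psi$ of $m$ states. At a line state $h$, both agents choose a bit. If the bits agree, an edge of weight 1 leads to the next state. At the last state, agreement instead gives an edge of weight $c$ to a check state specified below.

In addition, an agent choosing bit $b$ at $h$ creates an edge of weight 1 to its opponent's **alarm cell** for $(h,b)$.

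**Cells.** Each agent has $m$ memory cells, three phase cells, one done cell, and an alarm cell for every line state $h$ and bit $b$. Each cell is given by a decision tree that queries the opponent's bits, namely $\sigma_{-i}$ and the outputs of the opponent's cells. The owner's action is a leaf of this tree, and the cell's **output** is the value of that leaf.

The trees of agent $i$ are as follows. All queried bits belong to the opponent.

- *Memory cell $j$.* If $\sigma_{-i}=1$, output $z^1_j$. Otherwise query the memory bits on which $f_j$ depends, and output $f_j$.
- *Done cell.* If $\sigma_{-i}=1$, output 0. Otherwise copy the halting bit of the memory.
- *Phase cell $\psi$.* If $\sigma_{-i}=1$, output $\mathbb 1\{\psi=1\}$. Otherwise, if the done bit is 1, output 0. Otherwise copy phase bit $\psi-1$.
- *Alarm cell $(h,b)$, where $h$ is the $j$th state of a line.*
  - If $\sigma_{-i}=1$, output $\mathbb 1\{h\in H^i_0\text{ and }b\ne z^0_j\}$.
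  - Otherwise, if the done bit is 1, output $b$.
  - Otherwise, if the line belongs to $-i$, output 0.
  - Otherwise $h\in H^i_\psi$ for some $\psi$. If phase bit $\psi$ is 0, output 0. If it is 1, query memory bit $j$ and output 1 exactly when that bit differs from $b$.

Each tree has depth at most four and at most five leaves. An agent **triggers an alarm** at $h$ if it chooses a bit whose alarm cell, owned by its opponent, has output 1.

A cell gives the opponent a signal reward equal to minus its output. Each cell also has a **twin**, with the same tree and the opposite signal reward. Twins are never queried. A policy is **balanced** if it chooses the same leaf at every cell and its twin.

At each cell or twin $s$ of agent $i$, we choose the ordinary rewards and probes so that
$$U_i(s)=-2\cdot\#\{\text{incorrect answers on the path to the chosen leaf}\}.\tag{2}$$
This is possible because the incorrectness of an answer is affine in the queried bit, and that bit is either $\sigma_{-i}$ or $-G_i(s')$ for an opponent's cell $s'$. The same probes give $U_{-i}(s)=0$ whenever $i$ does not play $S$.

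**Tests.** Table 1 lists **arrows** between labels. Agent $i$'s test is run when $i$ is active with label $v'$, its opponent has label $v$, and $v\to v'$ is an arrow. This holds whether or not the opponent is passive.

Each agent has a check state for each arrow. When the test is run, the root has an edge of weight 1 to the start of the listed line, which leads to this check state. If no line is listed, the root has an edge of weight $c$ directly to the check state.

| Arrow | Line | Required opponent halting bit | Probed lines |
|---|---|---|---|
| $S\to I$ | none | any | none |
| $I\to2$ | none | any | $H^{-i}_0$ |
| $\psi-1\to\psi$ | $H^i_\psi$ | 0 | $H^{-i}_{\psi+1}$ |
| $\psi\to E$ | none | 1 | none |
| $E\to D$ | none | any | none |
| $D\to D$ | none | any | all six |

Table 1: The tests of agent $i$, where $\psi$ ranges over the phases.

A check state of agent $i$ has no choices. It has an edge of weight 1 to every cell and twin of $i$. It probes every state of the probed lines with coefficient 2. It gives $i$ ordinary reward 1, reduced by 2 if the halting requirement fails. This reduction is implemented by a probe, as in (2).

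### 3.3 The Elimination Sequence

An active policy $x$ **follows** an opponent policy $y$ if all of the following hold:

1. The policy $y$ is not passive, and the test of $x$ is run.
2. If the test has a line, the two policies agree on all of it.
3. Every cell and twin of $x$ is at the correct leaf, the halting requirement holds, and $x$ triggers no alarm on the probed lines.

Write $\bar x$ for $x$ with its root action made passive. The next two lemmas hold for every $\eta\in(0,1]$.

**Lemma 3.2.** *Let $x$ be a policy of agent $i$, and let $y$ be a policy of its opponent.*

*(a) If $x$ is active and does not follow $y$, then $u_i(x,y)\le u_i(\bar x,y)-\epsilon$.*

*(b) If $y$ is balanced, the opponent's test contributes at most 0 to $u_i(x,y)$.*

*(c) If $x$ is active and $y$ is passive, then $u_i(x,y)\ge-13N/\eta$.*

*Proof.* The payoff is the sum of the root reward and the contributions of the two tests. At $i$'s own check states, $G_i=0$. At the opponent's check states, $|G_i|\le N$, and $G_i=0$ if $y$ is balanced, because each cell cancels its twin. Hence, at any line state $h$,
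$$G_i(h)=-n_i(h)+\rho,\qquad|\rho|\le cN.\tag{3}$$
Here $n_i(h)$ counts the alarms that $i$ triggers from $h$ through the first disagreement, or through the end of the line. Moreover, $\rho=0$ if the line belongs to $i$ or $y$ is balanced.

(a) By (2) and (3), the value $U_i$ of $i$'s check state is at most $1+2cN^2=2$. It is at most 0 if condition 3 fails. On $i$'s own line, alarms and alarm cells contribute only nonpositive terms. Thus $i$'s test contributes at most 2, and it contributes at most 0 unless it is run and conditions 2 and 3 hold.

The opponent's test contributes exactly the same amount under $x$ and $\bar x$. The difference in root rewards is $-\epsilon-2\cdot\mathbb 1\{y\text{ is passive}\}$. This proves (a).

(b) If the opponent's test is run, then $\sigma_{-i}=0$, so its cells have $U_i=0$. By (3), all line states have $G_i\le0$, which covers both the signal rewards and the probes of lines. The remaining terms come from $i$'s alarm cells and are nonpositive by (2).

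(c) Only $i$'s test can be run. Its check state has $U_i\ge-1-8N-2N^2$, so
$$cU_i(\text{check})\ge-2.\tag{4}$$
Its line contributes at least $-N/\eta-8N$, and the root contributes $-2$. □

For the rest of this section, assume that $F$ is convergent. For each agent, let $X_0$ be the set of policies playing $S$. For $0\le t\le T+1$, let $X_{t+1}$ be the set of policies that follow some opponent policy in $X_t$.

Induction on $t$, using the trees and Table 1, gives the following description. For $t\ge1$, all of an agent's policies in $X_t$ are balanced and have the same cell actions.

- For $1\le t\le T$, the label is $I$ if $t=1$ and is $t\bmod3$ otherwise. The memory is $z^t$, the done bit is 0, and only phase bit $t\bmod 3$ is 1. The only alarm cells with output 1 are on the agent's own line $H^i_{t-1}$. They forbid exactly the bits that disagree with $z^{t-1}$.
- For $2\le t\le T$, the policy spells $z^{t-2}$ on the opponent's line $H^{-i}_{t+1}$. For $3\le t\le T$, it also spells $z^{t-3}$ on its own line $H^i_t$.
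- In $X_{T+1}$, the label is $E$, the memory is $z^*$, and the done bit is 1.
- In $X_{T+2}$, the label is $D$, the memory is $z^*$, and the done bit is 1. The alarms forbid exactly bit 1 at every line state. The policy's own line bits are arbitrary.

A policy following a member of $X_{T+2}$ is again in $X_{T+2}$, since its trees receive the same answers as against $X_{T+1}$.

Choose a representative $x_t\in X_t$ for each $t$. Let $x_0$ be arbitrary. For $t\geq1$, set all unconstrained line bits to 0, except that $x_2$ spells $z^*$ on $H^i_2$. Then $x_t$ follows every member of $X_{t-1}$. Also, $x_{T+2}$ follows every member of $X_{T+2}$.

Let $\mu$ be the lottery with weight 1 on $x_{T+1}$, weight $M^2$ on $x_2$, and weight $M$ on each other representative. Its total weight is at most $2M^2$.

**Lemma 3.3.** *If $y$ is passive or belongs to $X_0\cup\dots\cup X_{T+2}$, then $u_i(\mu,y)\ge2\epsilon$.*

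*Proof.* Suppose first that $y$ is passive. The policy $x_0$ has probability at least $1/(2M)$ and earns $28NM/\eta$. By Lemma 3.2(c), $u_i(\mu,y)\ge(14N-13N)/\eta\ge2\epsilon$.

Now let $y\in X_{t'}$ and consider $u_i(x_t,y)$. The root reward is zero. We examine the lines and the two tests in turn.

*Lines.* Suppose a line of phase $\psi$ is entered. Then $t,t'\in\{2,\dots,T\}$, the line's owner has label $\psi$, and the other agent has label $\psi-1$. No alarm cell on this line has output 1.

The owner's alarm cells on the line assert only that its opponent has $\sigma=0$, done bit 0, and phase bit $\psi$ equal to 0. The other agent's alarm cells make only the first two assertions about the owner. All these assertions are true, whether or not $t$ and $t'$ are consecutive. So the line contributes nothing except through its check state.

*The opponent's check.* Since $y$ is balanced whenever this check is reached, it affects $i$ only through alarms that $i$ triggers on probed lines. If $y$ has a phase label, the probed line belongs to $i$, and $y$ sets no alarms there. For $D\to D$, the policy $x_{T+2}$ triggers no alarms. The contribution is therefore zero.

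*Agent $i$'s check.* If $x_t$ follows $y$, the contribution is exactly $c$, by (2) and (3). A test with a line reaches its check only when $t=t'+1$, because $z^0,\dots,z^T$ are distinct. In particular, the word $z^*$ of $x_2$ never matches.

Only two other cases reach a check. Either $t'=1$ and $x_t\ne x_2$ has label 2, or $t=T+1$ and $2\le t'<T$. In both cases the contribution is at least $-2$, by (4).

The weighted sum of payoffs is consequently at least
$$\begin{cases}cM^2-2\cdot2^mM&\text{if }t'=1,\\ cM-2&\text{if }2\le t'<T,\\ c&\text{otherwise.}\end{cases}$$
Each expression is at least $c$. Dividing by the total weight gives $u_i(\mu,y)\ge c/(2M^2)=2\epsilon$. □

Let $\mathcal M(F)$ be the Markov game obtained from this diagram by Lemma 2.3 with $\delta=\epsilon/3$. Its construction does not require knowing $T$ or whether $F$ is convergent.

**Lemma 3.4.** *If $F$ is convergent, then $\mathcal M(F)$ is solvable, and each agent's policy in the solution is $x_{T+2}$.*

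*Proof.* Every domination below has margin at least $\epsilon$ in $u_i$, so it is strict in $V_i$.

*Step 1.* Repeatedly remove each active policy that follows no remaining opponent policy. By Lemma 3.2(a), it is dominated by its passive version. When this stops, start from any remaining active policy and repeatedly choose a remaining policy that it follows. If this sequence reaches $X_0$, the original policy is in some $X_t$.

Otherwise the sequence is infinite, and each memory in it is $f$ of the next one. Every such memory lies in the image of $f^{2^m}$, which is $\{z^*\}$. All halting bits are therefore 1, which excludes the arrows between phases. The only infinite backward walk through the other arrows stays at $D$. All done bits copy a halting bit and equal 1, so the original policy is in $X_{T+2}$.

*Step 2.* Every remaining policy is now passive or in some $X_t$. Against each of these, the opponent's test is either not run or contributes at most 0, by Lemma 3.2(b). Thus every passive policy earns at most $\epsilon$. By Lemma 3.3, $\mu$ dominates it. Remove all passive policies.

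*Step 3.* A policy playing $S$ now earns at most 0, so $\mu$ dominates it as well. Remove $X_0$.

*Step 4.* Repeat Step 1, which (F1) permits. Only infinite backward sequences are now possible. Every surviving policy therefore belongs to $X_{T+2}$ and follows another member of $X_{T+2}$. The test $D\to D$ probes all lines, so all its line bits are 0. The policy is thus $x_{T+2}$. At least one policy always survives, which completes the proof. □

**Theorem 3.5.** *Fix a rational $\gamma\in(0,1)$, and allow dominance by lotteries. Finding the solution of a two-agent, fully observed Markov game with discount $\gamma$, promised to be solvable, is equivalent to unambiguous SAT under deterministic polynomial-time reductions. Hardness holds with rewards in $[0,1]$ and at most 13 actions per agent in each state.*

*Proof.* Given a uniquely satisfiable formula, construct $\mathcal M(F)$ for the map in (1). By Lemma 3.4, it is solvable, and the memory cells of its solution output $z^*$, which contains the satisfying assignment. Each agent has 13 actions at the root and at most five elsewhere.

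Conversely, by (F3), the solution of a solvable game is its only deterministic equilibrium. Whether a profile is an equilibrium can be checked in polynomial time by solving two Markov decision processes. The parsimonious Cook–Levin reduction turns this check into a formula with one satisfying assignment, which encodes the solution. □

## 4 Consequences for Learning and Mechanism Design

**Corollary 4.1.** *Fix a rational $\gamma\in(0,1)$. Suppose a randomized polynomial-time algorithm, given any solvable game as in Theorem 3.5, outputs randomized stationary policies. Suppose that, with inverse-polynomial probability, these put more than half their mass on the solution's action in every state. Then NP = RP.*

*Proof.* Apply the Valiant–Vazirani map to a formula, and run the algorithm on the resulting game for its polynomial time bound. Round the policies, read an assignment from the memory cells, and accept if it satisfies the mapped formula. This procedure never accepts an unsatisfiable formula. It accepts a satisfiable one with inverse-polynomial probability, which repetition amplifies. □

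The corollary covers independent and centralized learners, including those with exact gradients or exact best responses. It covers both the serial and the parallel training modes of IDS.

A designer who wants a dominance solvable mechanism may also need to verify that a proposed one qualifies.

**Theorem 4.2.** *For every fixed rational $\gamma\in(0,1)$, deciding whether a two-agent, fully observed Markov game with discount $\gamma$ is solvable, with dominance by lotteries, is PSPACE-hard.*

*Proof.* Take a polynomial-space machine and an input. Let $F$ act on a configuration and a step counter large enough to cover the run, with an additional absorbing sink. It advances the configuration and the counter. At the counter's maximum, it moves to the sink if the configuration accepts, and otherwise restarts the machine. Unused encodings map to the sink.

If the machine accepts, $F$ is convergent, and $\mathcal M(F)$ is solvable by Lemma 3.4.

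Otherwise $F$ has a nontrivial cycle, so $f$ has one with halting bit 0. Let $Y$ consist of the balanced active policies with label $D$, memory on this cycle, and all phase, done and alarm outputs 0. Every $y\in Y$ has followers, and they all lie in $Y$. Since $y$ sets no alarms, each follower earns exactly $c$ in the diagram. Every other policy earns at most $\epsilon$, by Lemma 3.2(a) and (b).

As $c>2\epsilon$, every best response to $y$ in $\mathcal M(F)$ follows $y$. Alternating best responses therefore move the memory around the cycle forever, and by (F3) every policy on this sequence survives. Starting the sequence from either agent shows that each agent has survivors with different memories. The game is not solvable. □

## 5 Conclusion

With dominance by lotteries, solvability of a Markov game does not make its solution efficiently learnable unless NP = RP. This is so with two agents, full observation, and any fixed rational discount factor in $(0,1)$. Efficient convergence needs further structure, such as an acyclic state graph or a polynomial number of elimination rounds.

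Two questions remain open. Is the problem still hard when only single deterministic policies may dominate? Step 2 of Lemma 3.4 uses a lottery whose support can be exponentially large. Is it still hard when every dominance margin is inverse-polynomial?

## 6 Comparison with Existing Results

**Complexity of dominance.** Iterated strict dominance is tractable in explicit normal form games (Conitzer & Sandholm, 2005; Pauly, 2009). Conitzer & Sandholm also show that Bayesian games can require exponentially many rounds, and that testing dominance by a pure strategy in such games is NP-complete. Those results concern the elimination process. Theorem 3.5 concerns its outcome, which an algorithm may find by any method and which is promised to be a single profile.

**Learning dominance solutions.** The closest lower bound we know is that of Wu et al. (2022), who prove an unconditional exponential bound for dual averaging with nonincreasing learning rates. They and Wang et al. (2022) also give normal form algorithms that avoid this barrier. Our bound is conditional and needs Markov structure, but it applies to all algorithms.

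**Equilibria of Markov games.** Computing stationary equilibria is PPAD-hard (Daskalakis et al., 2023; Jin et al., 2023). Jin et al. also prove that deciding whether a deterministic stationary equilibrium exists is NP-hard. Neither result assumes dominance solvability. Our probes borrow their idea of letting one state read another's action through continuation values. The passive policies, lines and twins are what make our games solvable.

Our result is consistent with membership in PPAD because a solvable game can have other stationary equilibria, as Example 2.2 shows. The underlying difference between lotteries and repeated randomization is classical (Kuhn, 1953; Piccione & Rubinstein, 1997). Under partial observation, optimizing a memoryless policy is already NP-hard for one agent (Littman, 1994), which is why we require full observation.

**Policy gradient.** Convergence is known globally in Markov potential games (Leonardos et al., 2022) and locally near suitably stable equilibria of general stochastic games (Giannou et al., 2022). Corollary 4.1 shows that dominance solvability by lotteries cannot supply a polynomial-time global guarantee of reaching the solution, unless NP = RP.
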